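\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Timely Information Updating With a Cost Forecast: The Exact Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a mobile device that balances the age of information at an access point against a time-varying update cost. Hsu and Tseng showed that the optimal competitive ratio for this problem grows linearly with the range of the cost. We ask what happens when part of the variation can be foreseen. The device receives a forecast that varies over time by a factor $P$ and locates each cost within a factor $\eta$, while the aging remains adversarial. For every $P$ and $\eta$, we determine the \emph{optimal randomized competitive ratio} through the first zero of a delay differential equation. It equals the Hsu--Tseng ratio $e^{1/\eta}/(e^{1/\eta}-1)$ at $P=1$, is always below $e\eta$, and is $e\eta\,(1-(\pi^2+o(1))/(2\ln^2P))$ for large $P$. Thus the ratio is linear in the forecast error, whereas foreseen variation of any size costs less than a factor $e$. The upper bound holds at every cost scale and under foreseen outages of any length. The lower bound, for large costs, holds even with an additive constant and even if the current cost is observed. We also determine the optimal ratio, up to a constant factor, when the forecast covers only a short window.
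\end{abstract}

\section{Introduction}\label{section:intro}

Monitoring and location-based services need fresh reports from mobile devices. Freshness is commonly measured by the \emph{age of information} \cite{kaul}. Each report consumes energy, and the amount depends on the channel at the time of transmission. A scheduler must therefore weigh staleness against a changing update cost.

Hsu and Tseng \cite{hsu} analyzed this trade-off against an adversary that controls the aging, the update cost, the operation duration, and the update opportunities. If the largest cost is $R$ times the smallest, their asymptotically optimal competitive ratio is $e^{1/R}/(e^{1/R}-1)\approx R$. They identified the cost range as the dominant difficulty. This is a serious limitation, since a 20~dB swing in transmit energy already gives $R=100$.

However, $R$ measures two things at once: how much the cost \emph{varies}, and how much of it is \emph{unknown}. These can be very different. A drone on a planned route can anticipate its path loss and coverage holes, although it cannot anticipate fast fading or the process that it monitors. This leads to our question: \emph{how does the optimal ratio depend on each of the two?}

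To separate them, we give the device a forecast $F(t)\in[F_M/P,F_M]$ such that the true cost lies in $[F(t)/\eta,F(t)]$. The overall cost range is then $R=P\eta$. The cost model of \cite{hsu} is the case $P=1$, and an exact forecast is the case $\eta=1$. Even an exact forecast leaves a dilemma. While the cost is rising, the device wants to transmit before it rises further, but a new burst of aging may make that transmission useless.

Our first contribution is the optimal ratio $\rho^*(P,\eta)$. For a candidate ratio $\rho$, let $f$ be the continuous function given by
\begin{equation}\label{eq:profile}
\begin{aligned}
f(u)&=1-\eta\ln\Big(1+\frac{u}{\rho-1}\Big), && 0\le u\le1,\\
f'(u)&=-\frac{\eta}{\rho}\,f(u-1), && u>1,
\end{aligned}
\end{equation}
and let $\Lambda+1$ be its first zero. We prove that $\rho^*(P,\eta)$ is the unique $\rho$ in the interval
\begin{equation}\label{eq:range}
\rho_0:=\frac{e^{1/\eta}}{e^{1/\eta}-1}\le\rho<e\eta
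\end{equation}
for which $f(\Lambda)=1/P$. In particular, an exact forecast gives a ratio below $e$ for every cost range. If the operation duration is not forecast, the same ratio holds with an additive term of at most $eF_M$.

Our second contribution determines how far ahead the device must see. Suppose that the age increments are integers, as in \cite{hsu}, and that the device can always transmit. A window of $F_M/\eta$ slots then suffices to attain $\rho^*(P,\eta)$. For a shorter window of $L$ slots, the optimal ratio is $\Theta(\min\{P\eta,\sqrt{\eta F_M/L}\})$.

\section{Related work}

Online minimization of age plus transmission cost was studied for ON/OFF channels in \cite{tseng,liu} and for time-varying costs in \cite{hsu}. These works reduce the problem to TCP acknowledgment. With a constant acknowledgment cost, the optimal ratio is $2$ for deterministic algorithms \cite{dooly} and $e/(e-1)$ for randomized ones \cite{karlin,seiden}. We use that reduction, together with the linear program and rounding of \cite[Chapter~12]{buchbinder}. Recent extensions consider other delay objectives \cite{bhore} and lookahead on arrivals \cite{christou}. Our forecast carries no information about arrivals.

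Apart from \cite{hsu}, the closest work is by Naor and Tsachor \cite{naor}. They consider joint replenishment with deadlines and time-dependent opening costs. Given a prediction of the cheapest opening before a deadline, they obtain a constant competitive ratio, and they extend their framework to paging with delay. The qualitative insight that knowledge of future costs can remove the dependence on their range is therefore present in their work, which also handles many items and uses weaker predictions. For a single queue, we find the exact ratio as a function of both range and forecast error. To our knowledge, it was not previously known for any $P>1$.

Our lower bound combines two known ideas: bursts of rapidly growing size \cite{seiden}, and the heavy-tailed targets behind the ratio $e$ for online bidding \cite{chrobak}. Lu \cite{lu} recently proved a tight ratio of $e$ for line aggregation with deadlines, where the cost depends on location rather than time. Degryse et al.\ \cite{degryse} use a delay equation of the same type as Eq.~\eqref{eq:profile} for learning-augmented bidding. In our problem the logarithmic initial segment accounts for the age cost, and the first zero accounts for the finite range. That such equations oscillate exactly when $\eta/\rho>1/e$ is classical \cite{gyori}. We prove all the facts that we need.

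\section{System overview}\label{section:system}

\subsection{Age of information}
We adopt the system of \cite{hsu}, with slots $t=1,\dots,T$. Each slot is ON or OFF, and the device can transmit only in ON slots. Let $d(t)\in\{0,1\}$ indicate a transmission, and let $a_t\ge0$ be the age increment in slot $t$. Any initial age is included in $a_1$. Starting from $A(0)=0$, the age is
\[
A(t)=(1-d(t))\,\big(A(t-1)+a_t\big).
\]

\subsection{Problem formulation}
A transmission in slot $t$ costs $C(t)$. An instance $\I$ specifies $T$, the ON slots, the increments, and the costs. A schedule incurs the total cost
\[
J(\I)=\sum_{t=1}^T\big(C(t)d(t)+A(t)\big),
\]
whose minimum over all schedules is $\OPT(\I)$.

\begin{define}
Let $P,\eta\ge1$ and $F_M>0$. A \textbf{$(P,\eta)$-forecast} lists $T$, the ON slots, and a value $F(t)\in[F_M/P,F_M]$ for each ON slot, such that $F(t)/\eta\le C(t)\le F(t)$.
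\end{define}

\subsection{Scheduling algorithm classification}
An \emph{online algorithm with a forecast} knows $P$, $\eta$, $F_M$, and the forecast. It chooses $d(t)$ after seeing $a_1,\dots,a_t$. Following \cite{hsu}, algorithms are by default \emph{cost-agnostic}: they never observe the true costs. A \emph{cost-aware} algorithm also sees $C(t)$ before choosing $d(t)$. Algorithms may randomize, and the adversary is oblivious.

\begin{define}
An algorithm is \textbf{$\gamma$-competitive} if $\E[J(\I)]\le\gamma\,\OPT(\I)$ for every instance $\I$ and every $(P,\eta)$-forecast of it.
\end{define}

Remark~\ref{remark:horizon} treats an unknown duration, and Section~\ref{section:window} treats forecasts that are revealed gradually.

\section{Linear program formulation for offline scheduling}\label{section:lp}

Write $x[r,t]=\sum_{\tau=r}^tx(\tau)$ and $u^+=\max\{u,0\}$. The increment $a_r$ contributes to $A(t)$ exactly when slots $r,\dots,t$ contain no transmission. Relax $d(t)$ to $x(t)\in[0,1]$, with $x(t)=0$ in OFF slots. This gives a linear program (LP) with objective
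\begin{equation}\label{eq:lp}
\sum_tC(t)x(t)+\sum_{r\le t\le T}a_r\,(1-x[r,t])^+ .
\end{equation}
Its dual has a variable $y_r(t)$ for each $r\le t\le T$. Define the \emph{load} on slot $s$ by
\[
\ell(s)=\sum_{r\le s}\ \sum_{t=s}^Ty_r(t).
\]

\begin{lemma}\label{lemma:duality}
If $0\le y_r(t)\le a_r$ for all $r\le t$, and $\ell(s)\le C(s)$ for all ON slots $s$, then $\sum_{r\le t}y_r(t)\le\OPT(\I)$.
\end{lemma}

\begin{proof}
Fix a schedule. If it does not transmit in $[r,t]$, it pays $a_r\ge y_r(t)$ for the pair $(r,t)$. Every other $y_r(t)$ is part of the load on a slot $s$ in which the schedule pays $C(s)$.
\end{proof}

\section{Online scheduling algorithm design with a forecast}\label{section:online}

\subsection{Online LP algorithm}

Alg.~\ref{alg} has two parameters: a constant $k>0$ and a \emph{potential} $\phi(t)\ge0$ for each ON slot. We append a dummy ON slot $T+1$ with $\phi(T+1)=0$. Define
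\begin{align*}
W(t)&=\sum_{r\le t}y_r(t)\,\big(k+x[r,t]\big),\\
G_t(W)&=\min_{t<q\le T+1,\ q\text{ ON}}\big\{\phi(q)+(q-t)W\big\}.
\end{align*}
The quantity $W(t)$ is a weighted backlog. The function $G_t$ is the least price of carrying that backlog to a later ON slot, whose cost is represented by its potential. In each ON slot, the algorithm adjusts its variables until
\begin{equation}\label{eq:rule}
G_t(W(t))\le\phi(t)+F(t)x(t).
\end{equation}
It therefore transmits early when the potential is about to rise and waits when it is about to fall. If $\phi\equiv0$ and all slots are ON, Eq.~\eqref{eq:rule} is an implicit form of the multiplicative update in \cite{buchbinder,hsu}.

\begin{algorithm}[t]
\SetAlgoLined
\For{$t=1,\dots,T$}{
 $x(t)\leftarrow0$;\ $y_t(t)\leftarrow a_t$\;
 $y_r(t)\leftarrow y_r(t-1)$ for all $r<t$\;
 \While{slot $t$ is ON and Eq.~\eqref{eq:rule} fails}{
  \eIf{some $r$ has $y_r(t)>0$ and $x[r,t]=1$}{
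   lower $y_r(t)$ continuously, for the least such $r$\;
  }{
   raise $x(t)$ continuously\;
  }
 }
}
\caption{Online LP algorithm with a forecast}
\label{alg}
\end{algorithm}

The loop follows a continuous path with finitely many linear pieces. Since $G_t(0)=0$, it stops at the latest when all $y_r(t)$ vanish, so $x(t)\le1$. Call a slot \emph{active} if the loop is entered. The final values have three properties:
\begin{enumerate}
\item[(P1)] $0\le y_r(t)\le a_r$, and $y_r(t)$ is nonincreasing in $t$.
\item[(P2)] $y_r(t)=a_r$ if $x[r,t]<1$, and $y_r(t)=0$ if $x[r,t]>1$.
\item[(P3)] Eq.~\eqref{eq:rule} holds in every ON slot $t\le T$. By continuity, it holds with equality in every active slot.
\end{enumerate}

\subsection{Analysis of Alg.~\ref{alg}}

The next two lemmas hold for any $k$ and $\phi$. The first follows the active slots and bounds the cost. The second follows the minimizers in $G_t$ and controls the load.

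\begin{lemma}\label{lemma:cost}
The output of Alg.~\ref{alg} satisfies
\[
\sum_tF(t)x(t)+\sum_{r\le t}a_r(1-x[r,t])^+\le(k+1)\sum_{r\le t}y_r(t).
\]
\end{lemma}

\begin{proof}
Let $t_1<\dots<t_n$ be the active slots, and let $t_{n+1}=T+1$. Between active slots, $W$ changes only through new increments. Hence $W(t)\ge W(t_j)$ for $t_j\le t<t_{j+1}$. Using (P3) and taking $q=t_{j+1}$ in $G_{t_j}$, we get
\begin{equation}\label{eq:active}
\phi(t_j)+F(t_j)x(t_j)\le\phi(t_{j+1})+\sum_{t=t_j}^{t_{j+1}-1}W(t).
\end{equation}
Summing over $j$ gives $\sum_tF(t)x(t)\le\sum_tW(t)$. By (P2), $a_r(1-x[r,t])^+=y_r(t)(1-x[r,t])$. Adding these terms to $\sum_tW(t)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lemma:chain}
For each ON slot $s\le T$, there are ON slots $s=s_0<\dots<s_n\le T+1$ and numbers $v_0,\dots,v_{n-1}\ge0$ with $\ell(s)=\sum_{i<n}v_i$ and the following property. Put $x_i=x(s_i)$, $m_i=x_0+\dots+x_i$, and $m_{-1}=0$. Then, for $0\le i<n$, we have $m_i\le1$ and
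\begin{equation}\label{eq:chain}
\phi(s_{i+1})+(k+m_i)v_i\le\phi(s_i)+F(s_i)x_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $s_{i+1}$ attain the minimum in $G_{s_i}(W(s_i))$. Stop at the first $n$ with $s_n=T+1$ or $m_n>1$, and set
\[
v_i=\sum_{r\le s}\ \sum_{t=s_i}^{s_{i+1}-1}y_r(t).
\]
For $r\le s$, we have $x[r,s_i]\ge m_i$. If $m_n>1$, then (P2) gives $y_r(t)=0$ for all $r\le s$ and $t\ge s_n$. So in both cases $\ell(s)=\sum_{i<n}v_i$. By (P1), $(k+m_i)v_i\le(s_{i+1}-s_i)W(s_i)$. Eq.~\eqref{eq:chain} now follows from (P3).
\end{proof}

It remains to find the smallest $k$ for which some potential forces $\ell(s)\le F(s)/\eta$. This is the role of the function $f$ in Eq.~\eqref{eq:profile}. For the rest of this section, let $k=\rho-1$ and $g=-f'$.

\begin{lemma}\label{lemma:profile}
For every $\rho$ satisfying Eq.~\eqref{eq:range}:
\begin{enumerate}
\item[(a)] The function $f$ is continuously differentiable and has a first zero $\Lambda+1\ge1$. Also, $g>0$ on $[0,\Lambda+1]$.
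\item[(b)] For $0\le m\le1$ and $-m\le u\le\Lambda$,
\[
\eta f(u^+)\le(k+m)\,g(u+m).
\]
\end{enumerate}
Moreover, for every $P\ge1$, some such $\rho$ satisfies $f(\Lambda)=1/P$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appendix:profile}.
\end{proof}

Fix such a $\rho$. For each ON slot, define $\nu(t)\in[0,\Lambda]$ by $F(t)=F_Mf(\nu(t))$, and put $\nu(T+1)=\Lambda$. We choose
\begin{equation}\label{eq:phi}
\phi(t)=F_M\int_{\nu(t)}^{\Lambda}f(u)\,du=\frac{\rho F_M}{\eta}\,f(\nu(t)+1),
\end{equation}
where the second equality follows from Eq.~\eqref{eq:profile}. Since $\ln(\rho/k)\ge1/\rho$, we have $f(1)\le1-\eta/\rho$, and so
\begin{equation}\label{eq:phimax}
0\le\phi(t)\le(\rho/\eta-1)F_M\le kF_M/\eta .
\end{equation}

\begin{lemma}\label{lemma:feasible}
With these parameters, $\ell(s)\le F(s)/\eta$ for every ON slot $s\le T$.
\end{lemma}

\begin{proof}
Take the slots from Lemma~\ref{lemma:chain}, and write $\nu_i=\nu(s_i)$. Since $f$ is decreasing on $[0,\Lambda]$, Eq.~\eqref{eq:chain} gives
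\begin{align*}
\frac{(k+m_i)v_i}{F_M}&\le\int_{\nu_i}^{\nu_{i+1}}f(u)\,du+f(\nu_i)x_i\\
&\le\int_{\nu_i-x_i}^{\nu_{i+1}}f(u^+)\,du .
\end{align*}
The left side is nonnegative and the integrand is positive. Therefore $-m_i\le\nu_i-x_i\le\nu_{i+1}\le\Lambda$. We may thus apply Lemma~\ref{lemma:profile}(b) under the integral, with $m=m_i$, to get
\[
\eta v_i/F_M\le f(\nu_i+m_{i-1})-f(\nu_{i+1}+m_i).
\]
The right side telescopes over $i$. Its last term satisfies $f(\nu_n+m_{n-1})\ge0$, because $\nu_n+m_{n-1}\le\Lambda+1$. Hence $\eta\,\ell(s)\le F_Mf(\nu_0)=F(s)$.
\end{proof}

\subsection{Randomized online scheduling algorithm}\label{subsection:rounding}

We round as in \cite{buchbinder,hsu}. Draw $\xi$ uniformly from $[0,1)$ once. Transmit in slot $t$ if the interval $\big[x[1,t-1],\,x[1,t]\big)$ contains a point of $\xi+\mathbb{Z}$.

\begin{theorem}\label{theorem:upper}
Let $\rho$ satisfy Eq.~\eqref{eq:range} and $f(\Lambda)=1/P$. For every $F_M>0$, the rounded Alg.~\ref{alg} with the potential in Eq.~\eqref{eq:phi} is $\rho$-competitive.
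\end{theorem}

\begin{proof}
Slots $r,\dots,t$ contain a transmission with probability $\min\{1,x[r,t]\}$. So $\E[J(\I)]$ equals the objective in Eq.~\eqref{eq:lp}. Since $C(t)\le F(t)$, Lemma~\ref{lemma:cost} bounds it by $\rho\sum_{r\le t}y_r(t)$. Since $F(s)/\eta\le C(s)$, Lemmas~\ref{lemma:duality} and~\ref{lemma:feasible} bound this sum by $\OPT(\I)$.
\end{proof}

Next, we show that the ratio cannot be lowered, even for a better-informed device and a weaker notion of competitiveness.

\begin{theorem}\label{theorem:lower}
Let $\rho$ be as in Theorem~\ref{theorem:upper}, and let $0<\gamma<\rho$. For all sufficiently large $F_M$ and every constant $B$, no cost-aware online algorithm with a $(P,\eta)$-forecast satisfies
\[
\E[J(\I)]\le\gamma\,\OPT(\I)+B
\]
on all instances. This remains true if all slots are ON and all increments are integers.
\end{theorem}

\begin{proof}
(Sketch) The forecast climbs from $F_M/P$ to $F_M$ and then stays flat. Bursts of rapidly growing size arrive at random times. Their distribution leaves the device nothing to gain by delaying after a burst, whereas the offline schedule transmits only at the last burst. The potential in Eq.~\eqref{eq:phi} shows that the ratio of the two expected costs tends to at least $\rho$. Appendix~\ref{appendix:lower} gives the full proof.
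\end{proof}

Two different solutions $\rho$ of $f(\Lambda)=1/P$ would make Theorems~\ref{theorem:upper} and~\ref{theorem:lower} contradict each other. So the solution is unique. We denote it by $\rho^*(P,\eta)$; it is the smallest ratio achievable at all cost scales.

At $P=1$, we have $\Lambda=0$ and $\rho^*=\rho_0$. If all slots are ON, the algorithm then needs no knowledge of $T$, and it attains the limiting ratio of \cite{hsu} without the finite-cost correction that appears there. For general $P$, we have $\eta<\rho_0\le\rho^*<e\eta$. The next result gives the rate at which the upper limit is approached.

\begin{theorem}\label{theorem:asymptotic}
For fixed $\eta$, as $P\to\infty$,
\[
\rho^*(P,\eta)=e\eta\left(1-\frac{\pi^2+o(1)}{2\ln^2P}\right).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{appendix:asymptotic}.
\end{proof}

\begin{remark}\label{remark:horizon}
Suppose that the forecast covers $\bar T$ slots, but the operation ends without warning at some $T\le\bar T$. Run the algorithm for duration $\bar T$, and regard the increments after $T$ as zero. The variables $y_r(t)$ with $t\le T$ still satisfy Lemma~\ref{lemma:duality}. Let $t_n$ be the last active slot up to $T$, and sum Eq.~\eqref{eq:active} over $j<n$ only. This proves Lemma~\ref{lemma:cost} with the extra term $\phi(t_n)+F(t_n)x(t_n)$. By Eq.~\eqref{eq:phimax},
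\[
\E[J(\I)]\le\rho^*(P,\eta)\,\OPT(\I)+eF_M .
\]
By Theorem~\ref{theorem:lower}, this ratio is again optimal. Some additive term is needed for large $P$, since the lower bound of \cite{hsu} uses a fixed cost sequence and an unknown duration.
\end{remark}

\section{Limited forecast window}\label{section:window}

In this section all slots are ON and the increments are integers, which fixes the time scale. A device with \emph{window} $L\ge1$ knows $P$, $\eta$, and $F_M$. In slot $t$, it has seen $F(q)$ only for $q\le\min\{t+L,T\}$. In particular, it learns $T$ only when $T<t+L$.

\begin{lemma}\label{lemma:window}
Suppose that $\phi(t)$ is a function of $F(t)$ with $\phi(t)\le kL$. Then the values $x(t)$ of Alg.~\ref{alg} can be computed with window $L$.
\end{lemma}

\begin{proof}
For $x\ge0$, let
\[
w_t(x)=\sum_{r\le t:\ x[r,t-1]+x<1}a_r\,\big(k+x[r,t-1]+x\big).
\]
During the loop, $W(t)\ge w_t(x(t))$, with equality whenever $x(t)$ is being raised. As $G_t$ is nondecreasing, the final $x(t)$ is the least $x\ge0$ such that $G_t(w_t(x))\le\phi(t)+F(t)x$.

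If $w_t(x)=0$, the left side is zero. Otherwise $w:=w_t(x)\ge k$ by integrality, and every $q>t+L$ satisfies
\[
\phi(q)+(q-t)w\ge kL+w\ge\phi(t+1)+w .
\]
Such $q$ can be omitted from the minimum in $G_t$.
\end{proof}

\begin{theorem}\label{theorem:window}
If $L\ge F_M/\eta$, the ratio $\rho^*(P,\eta)$ is achievable with window $L$. If $1\le L\le F_M/\eta$, the optimal ratio of cost-agnostic algorithms with window $L$ lies between $\Gamma/4$ and $1+e\Gamma$, where
\[
\Gamma=\min\Big\{P\eta,\ \sqrt{\eta F_M/L}\Big\}.
\]
\end{theorem}

\begin{proof}
The first claim follows from Eq.~\eqref{eq:phimax} and Lemma~\ref{lemma:window}. The second uses a truncated potential and is proved in Appendix~\ref{appendix:window}.
\end{proof}

Thus a window shorter than $F_M/(\eta P^2)$ leaves the ratio linear in $R=P\eta$. Beyond that length, the ratio falls as $L^{-1/2}$ until it reaches order $\eta$.

\section{Numerical values}

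Table~\ref{table} evaluates the optimal ratio at the two extremes of a given cost range $R$. The entries come from integrating Eq.~\eqref{eq:profile} one unit interval at a time. For example, $\eta=1$ and $\rho=2$ give $f(1)=1-\ln2$ and $f(2)=0$. With an exact forecast, the optimal ratio is therefore exactly $2$ at $R=1/(1-\ln2)\approx3.26$.

\begin{table}[h]
\centering
\caption{Optimal competitive ratio for cost range $R$.}
\label{table}
\begin{tabular}{l|ccccc}
$R$ & 1 & 2 & 3 & 5 & $\to\infty$\\\hline
Constant forecast, $\rho^*(1,R)$ \cite{hsu} & 1.58 & 2.54 & 3.53 & 5.52 & $\infty$\\
Exact forecast, $\rho^*(R,1)$ & 1.58 & 1.84 & 1.98 & 2.11 & $e$
\end{tabular}
\end{table}

\section{Conclusion}

We split the range of the update cost into a foreseen part and an unforeseen part, and found the optimal competitive ratio as a function of both. The unforeseen part enters linearly. The foreseen part contributes a factor below $e$, and a window of $F_M/\eta$ slots attains the optimum when increments are integers and the device can always transmit. Natural next steps are the exact constant for short windows, the deterministic ratio, and the consistency--robustness trade-off when a forecast is combined with the scheduling advice of \cite{hsu}.

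\appendices

\section{Proof of Lemma~\ref{lemma:profile}}\label{appendix:profile}

Both one-sided derivatives of $f$ at $1$ equal $-\eta/\rho$, so $f$ is continuously differentiable. The condition $\rho\ge\rho_0$ is equivalent to $f(1)\ge0$. Let $Z\in[1,\infty]$ be the first zero of $f$. By Eq.~\eqref{eq:profile}, $g(u)>0$ for every finite $u\le Z$. Put $h=g/f$ on $[0,Z)$.

We first show that $h$ is strictly increasing, so that
\begin{equation}\label{eq:hmin}
h(u)\ge h(0)=\eta/k .
\end{equation}
On $(0,1)$, the function $1/h=(k+u)f(u)/\eta$ has derivative $(f(u)-\eta)/\eta<0$. For $1\le u<Z$, Eq.~\eqref{eq:profile} becomes
\begin{equation}\label{eq:h}
h(u)=\frac{\eta}{\rho}\exp\int_{u-1}^uh(v)\,dv .
\end{equation}
Hence $h'(u)=h(u)(h(u)-h(u-1))$ for $1<u<Z$. The difference $h(u)-h(u-1)$ is positive at $u=1$. If it first vanished at $u_1$, then $h$ would be strictly increasing on $[0,u_1]$, a contradiction.

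\emph{Part (a).} If $u\ge1$ and $u+\frac12\le Z$, then
\[
f(u)\ge f(u)-f(u+\tfrac12)\ge\frac{\eta}{2\rho}\,f(u-\tfrac12).
\]
Applying this twice to $h(u)=\eta f(u-1)/(\rho f(u))$ gives
\begin{equation}\label{eq:hmax}
h(u)\le4\rho/\eta\le4e\qquad\text{for }\tfrac32\le u\le Z-\tfrac12 .
\end{equation}
On the other hand, Eq.~\eqref{eq:h}, monotonicity, and $e^v\ge ev$ give $h(u)\ge(e\eta/\rho)\,h(u-1)$. Since $e\eta/\rho>1$, the case $Z=\infty$ would contradict Eq.~\eqref{eq:hmax}. So $Z=\Lambda+1$ is finite.

\emph{Part (b).} If $u<0$, then $u+m\in[0,1]$, and
\[
(k+m)g(u+m)=\frac{\eta(k+m)}{k+u+m}\ge\eta=\eta f(0).
\]
Now fix $u\in[0,\Lambda]$ and let $\psi(m)=(k+m)g(u+m)$. While $u+m\le1$, we have $\psi(m)=\eta(k+m)/(k+u+m)$, which is nondecreasing. Once $u+m>1$, Eq.~\eqref{eq:hmin} gives
\[
(\ln\psi)'(m)=\frac1{k+m}-h(u+m-1)\le0 .
\]
Thus the minimum of $\psi$ on $[0,1]$ is at an endpoint. We have $\psi(0)=kh(u)f(u)\ge\eta f(u)$ by Eq.~\eqref{eq:hmin}, and $\psi(1)=\eta f(u)$ by Eq.~\eqref{eq:profile}.

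\emph{Existence of $\rho$.} Integrating one unit interval at a time shows that $f$ is jointly continuous in $u\ge0$ and $\rho\in[\rho_0,e\eta]$. For $\rho<e\eta$ its first zero is simple, so $\Lambda$ and $f(\Lambda)$ are continuous in $\rho$. At $\rho=\rho_0$, we have $\Lambda=0$ and $f(\Lambda)=1$.

At $\rho=e\eta$, we have
\[
f(1)\ge1-\frac{\eta}{k}\ge1-\frac1{e-1}>\frac1e .
\]
So $h\le h(1)=1/(ef(1))<1$ on $[0,1]$. By Eq.~\eqref{eq:h}, $h$ can never reach $1$, and hence $f$ has no zero. It follows that $\Lambda\to\infty$ as $\rho\uparrow e\eta$. Then Eq.~\eqref{eq:hmin} gives $f(\Lambda)\le e^{-\Lambda/e}\to0$. The intermediate value theorem completes the proof.

\section{Proof of Theorem~\ref{theorem:lower}}\label{appendix:lower}

We measure costs and increments in units of $F_M$.

\subsection{A Markov chain of prices}
For a price $c=f(\nu)$ with $\nu\in[0,\Lambda]$, define
\[
b(c)=\begin{cases}f(\nu-1),&\nu\ge1,\\ \rho/(k+\nu),&\nu<1.\end{cases}
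\]
Then $c<b(c)\le\rho/k\le e$. Start from $c_1=1/P$. Given $c_j$, use fresh randomness to draw $Y_j\ge c_j$ with
\begin{equation}\label{eq:tail}
\Pr[Y_j>y]=\frac{c_j}{\eta y}\qquad\text{for }y\ge c_j .
\end{equation}
This law has an atom of mass $1-1/\eta$ at $c_j$. If $Y_j>b(c_j)$, stop and set $N=j$. Otherwise, set
\[
c_{j+1}=\min\{Y_j,1\},\qquad z_j=(\ln Y_j)^+\le1 .
\]
Step $j$ stops with probability at least $c_j/(e\eta)\ge1/(e\eta P)$, so $\E[N]<\infty$. We claim that
\begin{equation}\label{eq:identity}
\E\sum_{j\le N}\frac{c_j}{\eta}=\rho V,\quad\text{where }V=\E\Big[\frac{c_N}{\eta}+\sum_{j<N}z_j\Big]>0 .
\end{equation}

To prove this, define an increasing function $\Phi$ on $[1/P,e]$ by
\[
\Phi(f(\nu))=\int_\nu^\Lambda f(u)\,du=\frac{\rho}{\eta}f(\nu+1),\qquad0\le\nu\le\Lambda,
\]
and $\Phi(y)=\Phi(1)+\rho\ln y$ for $y>1$. Substituting either branch of $b$ and using Eq.~\eqref{eq:profile} gives $\Phi(b(c))=\rho c/\eta$. Moreover,
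\[
\int_c^{b(c)}\frac{d\Phi(y)}{y}=1 .
\]
Indeed, the substitution $y=f(u)$ shows that the part with $y\le1$ contributes $\min\{\nu,1\}$. If $\nu<1$, the part with $y>1$ contributes $\rho(1-1/b(c))=1-\nu$. By Eq.~\eqref{eq:tail}, conditionally on the history before step $j$,
\[
\E\big[\Phi(\min\{Y_j,b(c_j)\})\big]=\Phi(c_j)+c_j/\eta .
\]
The quantity inside the expectation equals $\Phi(c_{j+1})+\rho z_j$ if $j<N$, and $\rho c_N/\eta$ if $j=N$. Sum over $j\le N$, which is allowed because the terms are bounded and $\E[N]<\infty$. Since $\Phi(c_1)=0$, Eq.~\eqref{eq:identity} follows.

\subsection{The instance}
Fix integers $K,n,D\ge2$ and let $\delta=1/D$. Assume that $F_M\ge D^K$. For $j\le K$, let $w_j=D^{j-1}/F_M\le\delta$. In the original units, these sizes are integers.

All slots are ON. The first $S=(n+1)K$ slots form a \emph{ramp} with groups $i=0,\dots,n$. Group $i$ has $K$ slots, each with forecast $P^{i/n-1}$. All later slots have forecast $1$. The duration is a fixed integer
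\[
T\ge S+K(2+1/w_1)+e/w_1 .
\]

Let $N'=\min\{N,K\}$. For $j\le N'$, \emph{burst} $j$ is an increment $w_j$ in slot $\tau_j$, and all other increments are zero. Set $\tau_1=1$ and $\sigma_j=\max\{\tau_j,S\}$. For $j<N'$, place the next burst as follows:
\begin{itemize}
\item If $Y_1,\dots,Y_j\le1$, then $\tau_{j+1}$ is the $(j+1)$-th slot of the first group whose forecast is at least $c_{j+1}$.
\item Otherwise, $\tau_{j+1}=\sigma_j+1+\lceil z_j/w_j\rceil$. In this case $c_{j+1}=1$.
\end{itemize}
The slots $\tau_j$ are strictly increasing and at most $T-e/w_1$. They satisfy $c_j\le F(\tau_j)\le P^{1/n}c_j$. The true cost is $F(t)/\eta$ in burst slots and $F(t)$ in all others. Observing it therefore reveals nothing beyond the bursts.

\subsection{The online cost}
Fix a deterministic cost-aware algorithm. \emph{Period} $j$ consists of slots $\tau_j,\dots,\tau_{j+1}-1$, where $\tau_{N'+1}=T+1$. Condition on values of $Y_1,\dots,Y_{j-1}$ for which $j\le N'$. By construction and Eq.~\eqref{eq:tail}:
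\begin{itemize}
\item A ramp slot $t>\tau_j$ lies in period $j$ whenever $Y_j>F(t)$. This event has probability $c_j/(\eta F(t))$.
\item For $i\ge0$, a slot $\sigma_j+1+i\le T$ lies in period $j$ whenever $Y_j>e^{iw_j}$. This event has probability $(c_j/\eta)e^{-iw_j}$.
\end{itemize}
Let $\tau\ge\tau_j$ be the first slot in which the algorithm would transmit if no further burst arrived. Its expected cost in period $j$ is at least $c_j/\eta$ in each possible case:
\begin{enumerate}
\item If $\tau=\tau_j$, it pays $F(\tau_j)/\eta\ge c_j/\eta$.
\item If $\tau_j<\tau\le S$, it pays $F(\tau)$ with probability at least $c_j/(\eta F(\tau))$.
\item If $\tau=\sigma_j+1+l$ with $l\ge0$, it pays an age cost of at least $w_j$ in each earlier slot of the period. Since $w_j\ge1-e^{-w_j}$, its expected cost is at least
\[
\frac{c_j}{\eta}\Big(\sum_{i=0}^{l-1}w_je^{-iw_j}+e^{-lw_j}\Big)\ge\frac{c_j}{\eta}.
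\]
\item If there is no such slot, the chain stops with probability at least $c_j/(e\eta)$. The age cost is then at least $w_j(T-\tau_j)\ge e$.
\end{enumerate}
Summing over the periods gives
\begin{equation}\label{eq:online}
\E[J]\ge\E\sum_{j\le N'}c_j/\eta .
\end{equation}

\subsection{The offline cost}
Consider the schedule that transmits only in slot $\tau_{N'}$. In period $j<N'$, its age is at most $w_j/(1-\delta)$. That period has at most $z_j/w_j+2$ slots outside the ramp. The cost of this schedule is therefore at most
\begin{equation}\label{eq:offline}
P^{1/n}\,\frac{c_{N'}}{\eta}+\frac{\sum_{j<N'}z_j+(S+2K)\delta}{1-\delta}.
\end{equation}
Let $D\to\infty$, then $n\to\infty$, and then $K\to\infty$. By dominated convergence, the expectation of Eq.~\eqref{eq:offline} tends to $V$. By Eq.~\eqref{eq:identity}, the right side of Eq.~\eqref{eq:online} tends to $\rho V$. We can thus fix $K$, $n$, $D$, and $\epsilon>0$ such that the bound in Eq.~\eqref{eq:online} exceeds $\gamma$ times the expectation of Eq.~\eqref{eq:offline} by at least $\epsilon$.

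Finally, concatenate $Q$ independent copies of the instance. The offline schedule ends each copy with zero age. Eq.~\eqref{eq:online} holds within each copy, conditionally on the earlier ones, because its proof counts only that copy's slots and increments. Hence every deterministic algorithm has $\E[J-\gamma\,\OPT]\ge Q\epsilon$. By averaging, so does every randomized algorithm, and some instance in the finite support attains at least this value. Choosing $Q$ with $Q\epsilon F_M>B$ completes the proof.

\section{Proof of Theorem~\ref{theorem:asymptotic}}\label{appendix:asymptotic}

Since $f(\Lambda)$ is continuous and positive for $\rho\in[\rho_0,e\eta)$, the limit $P\to\infty$ forces $\rho=\rho^*\to e\eta$. For small $\omega>0$, put $\alpha=\omega\cot\omega$. We can choose $\omega\to0$ such that
\begin{equation}\label{eq:omega}
\frac{\eta}{\rho}=\frac{\omega}{\sin\omega}\,e^{-\alpha}=\frac1e\Big(1+\frac{\omega^2}{2}+O(\omega^4)\Big).
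\end{equation}
Then $e^{-\alpha u}\sin\omega u$ solves the delay equation in Eq.~\eqref{eq:profile}. Its negative logarithmic derivative
\[
H(u)=\alpha-\omega\cot\omega u
\]
therefore satisfies Eq.~\eqref{eq:h} for $1<u<\pi/\omega$. The function $H$ is increasing on $(0,\pi/\omega)$, vanishes at $1$, and diverges at $\pi/\omega$.

Choose $\epsilon>0$ with $H(1+\epsilon)<h(0)$. By Appendix~\ref{appendix:profile}, $h(1)$ tends to a limit below $1$. For fixed $u_0$, we have $H(u_0)\to1-1/u_0$. So there is a constant $u_0>1$ such that $h(1)<H(u_0)$ for all small $\omega$. Hence
\[
H(u+\epsilon)<h(u)<H(u+u_0)
\]
on $[0,1]$. Each inequality persists as long as both of its sides are defined, since a first point of equality would contradict Eq.~\eqref{eq:h}. As $h$ diverges at $\Lambda+1$, we obtain
\[
\pi/\omega-u_0\le\Lambda+1\le\pi/\omega .
\]

Now $\ln P=\int_0^\Lambda h(u)\,du$. For $1\le u\le\Lambda-u_0$, we have $H(u)\le h(u)\le H(u+u_0)$, and
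\[
\int_1^{\pi/\omega-1}|H(u)-\alpha|\,du=2\ln\frac1{\sin\omega}.
\]
The rest of $[0,\Lambda]$ has length $u_0+1$. There $0<h\le h(\Lambda)\le4e$ by Eq.~\eqref{eq:hmax}. Thus
\[
\ln P=\alpha\Lambda+O(\ln(1/\omega))=(1+o(1))\,\pi/\omega .
\]
Substituting this into Eq.~\eqref{eq:omega} proves the theorem.

\section{Proof of Theorem~\ref{theorem:window}}\label{appendix:window}

Assume that $1\le L\le F_M/\eta$.

\emph{Upper bound.} The constant sequence $F_M$ is a $(1,P\eta)$-forecast. With it, $\phi\equiv0$ and $G_t(W)=W$, so no window is needed. Theorem~\ref{theorem:upper} then gives the ratio $1+1/(e^{1/(P\eta)}-1)\le1+P\eta$.

For the other term of $\Gamma$, run Alg.~\ref{alg} with
\[
k=e\sqrt{\eta F_M/L}\ge e\eta,\qquad\phi(t)=\min\{F(t),kL\}.
\]
By Lemma~\ref{lemma:window}, window $L$ suffices. As in Theorem~\ref{theorem:upper}, the ratio is at most $k+1$ once we show that $\ell(s)\le F(s)/\eta$. Summing Eq.~\eqref{eq:chain} gives
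\begin{equation}\label{eq:sumchain}
k\,\ell(s)\le\phi(s)+\sum_{i<n}F(s_i)x_i .
\end{equation}
We consider two cases.
\begin{enumerate}
\item Suppose that $eF(s)\ge kL$. Then Eq.~\eqref{eq:sumchain} gives
\[
\ell(s)\le\frac{2F_M}{k}=\frac{2kL}{e^2\eta}\le\frac{F(s)}{\eta}.
\]
\item Suppose that $eF(s)<kL$. We claim that $F(s_i)=\phi(s_i)\le F(s)e^{m_{i-1}}$ for all $i<n$. This holds for $i=0$. If it holds for $i$, then Eq.~\eqref{eq:chain} gives
\[
\phi(s_{i+1})\le(1+x_i)F(s_i)\le F(s)e^{m_i}<kL,
\]
so the truncation is inactive at $s_{i+1}$, proving the claim. Since $e^{m_{i-1}}x_i\le e^{m_i}-e^{m_{i-1}}$, Eq.~\eqref{eq:sumchain} yields $\ell(s)\le eF(s)/k\le F(s)/\eta$.
\end{enumerate}
The better of the two algorithms has ratio at most $1+e\Gamma$.

\emph{Lower bound.} We adapt the single-increment instance of \cite{hsu}. Let $a_1=1$, and let all other increments be zero. Set
\[
F(1)=c:=\eta F_M/\Gamma=\max\big\{F_M/P,\sqrt{\eta F_ML}\big\}\le F_M,
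\]
and $F(t)=C(t)=F_M$ for $t\ge2$. In the \emph{short} instance, $T=L+1$ and $C(1)=c$. In the \emph{long} instance, $T\ge\max\{L+1,F_M\}$ and $C(1)=c/\eta$. A cost-agnostic algorithm with window $L$ cannot distinguish them in slot $1$. Let $p$ be its probability of transmitting there.

If $p\ge1/2$, its ratio on the short instance is at least
\[
\frac{c}{2(L+1)}\ge\frac{c}{4L}\ge\frac{\Gamma}{4}.
\]
If $p<1/2$, then on the long instance it pays at least $F_M$ with probability above $1/2$, while $\OPT\le c/\eta$. Its ratio is then at least $\Gamma/2$.

\end{document}
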